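# A Jury Theorem for Real-Valued, Median-Unbiased Judgments Ranked by Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to estimate a real-valued ground truth from independent judgments when we know only how the experts are ranked by accuracy. Each judgment may have any continuous distribution with the ground truth as a median. A threshold $x$ turns the judgments into binary ones, with unknown accuracies $p_i(x)$; let $S(x)=\sum_i(2p_i(x)-1)^2$. We give a parameter-free $O(n\log n)$-time rule that, at every threshold where the ranking is correct, lands on the wrong side with probability at most $Ce^{-cS(x)}$. The constants depend neither on the number of experts nor on their distributions. For accuracies up to $3/4$, this is optimal up to the constants even among rules that know the accuracies. Under a local regularity condition, and with no dominant expert, the ratio of our error probability to that of the optimally weighted majority tends to 1. For a partial order of width $w$ we obtain an exponent of order $S^2/(S+w)$, which is optimal for $w$ separate rankings. By contrast, every rule that aggregates threshold by threshold, and hence every deterministic strategyproof rule, errs with probability at least $1/3$ on some correctly ranked Gaussian instance with $S=\Omega(\sqrt{\log n})$.

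## 1 Introduction

Suppose that $n$ independent experts answer a yes-or-no question, and expert $i$ is right with probability $p_i\geqslant 1/2$. If the $p_i$ are known, the best rule is the weighted majority with weights $\log\frac{p_i}{1-p_i}$ [17]. We call it the *oracle*. For accuracies bounded away from 1, its error probability decays exponentially in $S=\sum_i(2p_i-1)^2$, and no faster [2].

Halpern, Kehne, Peters, Procaccia, Shah, and Skowron [7] asked what to do when only the order of the accuracies is known, as with polls sorted by recency. Their rules optimize worst-case proxies for the likelihood. They left open the cases of partially ordered experts and of real-valued judgments. For the latter, they suggested applying a binary rule at every threshold and returning the point where its answer switches.

We take up both cases, and we measure a rule directly by its probability of error:

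> *Can a rule that knows only the ranking of the experts be as reliable as one that knows their accuracies?*

For binary judgments the answer is no. For real-valued, median-unbiased judgments the answer is yes, up to universal constants, but only if the rule does not work threshold by threshold.

To see why the two cases differ, consider $k$ experts of accuracy $1/2+1/\sqrt k$. Their vote margin is comparable to its standard deviation, so their bits do not reveal whether they deserve any weight. With real-valued judgments, the same accuracy at a threshold means that about $\sqrt k$ of their judgments lie between the threshold and the truth. This count is sharply concentrated. The data thus reveal the right weights much more precisely than they reveal the answer.

### 1.1 Our Contribution

In Section 3 we define the *bracketing rule*. Given a ranking, it cuts the experts into groups of sizes $1,4,9,\dots$ and returns a point bracketed by many pairs of experts from the same group. We prove the following for independent, continuously distributed judgments whose common median is the truth.

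1. *Error exponents.* For any partial order of width $w$, the rule errs with probability at most $C\exp(-cS^2/(S+w))$ at each threshold where the order is correct (Theorem 1). For a ranking this is $Ce^{-cS}$, with no dependence on $n$.
2. *Wrong rankings.* Whether or not a ranking is correct, the rule matches the Hoeffding bound of every scoring rule with nonincreasing weights, up to constants (Theorem 2).
3. *No asymptotic loss.* For ranked experts whose relative accuracies are stable near the truth, and none of whom dominates, the rule and the oracle have the same limiting error probability (Theorem 3).
4. *Lower bounds.* The exponent is optimal up to constants for every order with $w$ maximal elements (Theorem 4). Threshold-by-threshold rules need $S=\Omega(\sqrt{\log n})$ to be reliable, even with a full ranking (Theorem 5).

### 1.2 Related Work

Estimating a common mean with unknown, unranked variances was studied by Chierichetti et al. [3] and in a series of later papers [13, 5, 4, 8]. That problem has a polynomial gap to the known-variance rate. If an unknown set of $k\geqslant n^{1/4}$ Gaussian samples have variance at most 1, the optimal error is $(n/k^4)^{1/6}$ up to logarithms [13, 4]. A ranking restores the rate $k^{-1/2}$, and our guarantee needs no symmetry, unimodality, or moments.

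Estimated weights are known to be asymptotically efficient in regular regression models. The closest results are those of Newey and Powell [16], for median restrictions, and of Arai, Otsu, and Xu [1], for variances that are monotone in a covariate. Theorem 3 is in their spirit. Theorems 1 and 2 hold for every $n$ and need no regularity beyond continuity.

For a ranking, our objective is a generalized method of moments criterion [9] built from sign statistics. Equivalently, it is a weighted sum of one-dimensional simplicial depths [14]. The term *bracketing* is from Larrick and Soll [12]. Our contribution is the choice of groups, the extension to partial orders, and the proof that an unbounded number of groups costs only a constant. The proof uses standard chaining, the Hanson–Wright inequality [18], and a decomposition into matchings that goes back to Hoeffding [10] and Janson [11].

The scale $\sqrt{\log n}$ in Theorem 5 was found by Wei, Wainwright, and Guntuboyina [19] for testing a monotone Gaussian mean. Our proof is a Bernoulli version of that second-moment lower bound. The link between strategyproofness and threshold rules is due to Moulin [15].

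## 2 Model

Let $N=\{1,\dots,n\}$, with $n\geqslant2$, be the set of experts. An *instance* consists of a ground truth $G\in\mathbb R$ and independent judgments $X_1,\dots,X_n$ with continuous distribution functions $F_i$ such that $F_i(G)=1/2$. Continuity matters: binary judgments have an atom at the truth and are not a special case.

For a threshold $x\ne G$, the *accuracy* $p_i(x)$ is the probability that $X_i$ and $G$ lie on the same side of $x$. Put
$$a_i(x)=2F_i(x)-1,\qquad S(x)=\sum_{i\in N}a_i(x)^2 .$$
Then $|a_i(x)|=2p_i(x)-1$.

We are given a partial order $\succ$ on $N$. Its *width* $w$ is the largest number of pairwise incomparable experts. A *ranking* is the order $1\succ2\succ\dots\succ n$, which has width 1. An instance is *consistent at $x$* if $i\succ l$ implies $p_i(x)\geqslant p_l(x)$.

A *rule* is a measurable function $f:\mathbb R^n\to\mathbb R$, which may depend on $\succ$. It *errs at $x$* if $G<x\leqslant f(\boldsymbol X)$ or $f(\boldsymbol X)\leqslant x<G$. Bounding the probability of erring at each threshold therefore bounds both tails of $f(\boldsymbol X)-G$.

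Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. We use two inequalities for a vector $\boldsymbol\eta$ of independent uniform signs. For a vector $\boldsymbol b$, Hoeffding's inequality [10] states that $\Pr[|\langle\boldsymbol b,\boldsymbol\eta\rangle|\geqslant u]\leqslant2e^{-u^2/(2\|\boldsymbol b\|^2)}$. For a symmetric matrix $K'$ with zero diagonal, the Hanson–Wright inequality [18] states that
$$\Pr\big[|\boldsymbol\eta^\top K'\boldsymbol\eta|\geqslant u\big]\leqslant2\exp\big(-c\min\{u^2/\|K'\|_F^2,\ u/\|K'\|_{\rm op}\}\big).$$

## 3 The Bracketing Rule

By Dilworth's theorem [6], $N$ can be partitioned into $w$ chains, and such a partition can be found in polynomial time. List each chain from most to least accurate. Cut it into consecutive *blocks* of sizes $1,4,9,\dots$, allowing the last block to be short. The first blocks together form the set $H$ of the $w$ *heads*. The remaining blocks, over all chains, are the *tiers* $B_1,\dots,B_J$, with sizes $n_1,\dots,n_J$. Each chain has at most one short block, so
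$$\kappa:=\sum_j\frac1{n_j}\leqslant w\Big(\sum_{r\geqslant2}r^{-2}+1\Big)\leqslant2w. \tag{1}$$

The variable $y$ always denotes a point that is not one of the judgments. Any fixed point has this property almost surely. The *margin* of a set $B$ at $y$ is $M_B(y)=\sum_{i\in B}\operatorname{sgn}(y-X_i)$.

**Definition 1.** The *bracketing rule* $f_{\rm br}$ returns the midpoint of a gap between consecutive judgments that minimizes
$$\Psi(y)=|M_H(y)|+\sum_{j=1}^J\frac{M_{B_j}(y)^2}{n_j}.$$
If all judgments coincide, it returns their common value.

The function $\Psi$ is constant on each gap and is largest outside the range of the judgments. Hence $f_{\rm br}$ almost surely returns a global minimizer. Given the chains, it can be computed by sorting the judgments and updating one margin at each of them, in $O(n\log n)$ operations.

The name reflects the fact that $M_{B_j}(y)^2$ equals $n_j^2$ minus four times the number of pairs in $B_j$ that bracket $y$. For a ranking, $|M_H|$ is identically 1. When no two experts are comparable, $H=N$ and the rule returns a point next to or at the median.

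**Example 1.** Take 14 ranked experts with $X_1=0$, first tier $(-2,-1,1,2)$, and second tier $(-90,-70,10,20,30,40,60,80,100)$. The minimum of $\Psi$ is $1+25/9$ and is attained in $(-1,1)$, so the tightly clustered tier decides. Now change the judgment 2 to 200. The minimum becomes $2+1/9$ and is attained in $(20,40)$. The two profiles induce the same bits at the threshold $1.5$, yet the outputs lie on opposite sides of it.

### 3.1 The Error Bound

**Theorem 1.** *Let $\succ$ have width $w$. For every instance and every threshold $x\neq G$ at which it is consistent,*
$$\Pr[f_{\rm br}\text{ errs at }x]\leqslant C\exp\Big(-\frac{c\,S(x)^2}{S(x)+w}\Big).$$
*In particular, for a ranking this probability is at most $Ce^{-cS(x)}$.*

We will write $\Psi(y)-\Psi(G)$ as a drift plus a fluctuation, and control the fluctuation for all $y$ at once. Reflecting the real line preserves $\Psi$, so it suffices to treat $y\geqslant G$.

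Generate the judgments as follows. Independently for each $i$, draw a uniform sign $\eta_i$, a variable $X_i^-$ distributed as $X_i$ given $X_i<G$, and a variable $X_i^+$ distributed as $X_i$ given $X_i>G$. Set $X_i=X_i^-$ if $\eta_i=1$, and $X_i=X_i^+$ otherwise. Thus $\eta_i=\operatorname{sgn}(G-X_i)$. For $y\geqslant G$, define
$$A(y)=\{i\notin H: X_i^+\leqslant y\}.$$
These sets are nested, start from $A(G)=\emptyset$, and are *independent of $\boldsymbol\eta$*. For a fixed $x\geqslant G$, the experts $i\notin H$ belong to $A(x)$ independently, with probabilities $a_i(x)$. For $i\notin H$, the sign $\operatorname{sgn}(y-X_i)$ equals 1 if $i\in A(y)$, and $\eta_i$ otherwise.

Let $K_{il}=1/n_j$ when $i\ne l$ both belong to $B_j$, and $K_{il}=0$ otherwise. For $A\subseteq N\setminus H$, let $\mathbf 1_A$ be its indicator vector and $A_j=|A\cap B_j|$. For any set $D$, let $\boldsymbol\eta_D$ be $\boldsymbol\eta$ with the coordinates outside $D$ set to zero. Define
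$$q(A)=\mathbf 1_A^\top K\mathbf 1_A=\sum_j\frac{A_j(A_j-1)}{n_j},\qquad V(A)=\sum_j\frac{A_j^2}{n_j},$$
$$Z(A)=2\,\mathbf 1_A^\top K\boldsymbol\eta_{N\setminus A}+\boldsymbol\eta_{N\setminus A}^\top K\boldsymbol\eta_{N\setminus A}-\boldsymbol\eta^\top K\boldsymbol\eta .$$
Expanding the squares in $\Psi$ gives
$$\Psi(y)-\Psi(G)=|M_H(y)|-|M_H(G)|+q(A(y))+Z(A(y)). \tag{2}$$
Here $q$ is the drift and $Z$ is the fluctuation. Both $q$ and $V$ are monotone in $A$, and $V$ is strictly so. By Cauchy–Schwarz, $V-q=\sum_jA_j/n_j\leqslant\sqrt{\kappa V}\leqslant(V+\kappa)/2$. Together with (1), this yields
$$V(A)\leqslant2q(A)+2w. \tag{3}$$

The first lemma shows that $V$ controls the fluctuation, however many sets there are. Put
$$\Lambda(u,d)=\min\big\{u^2/d,\ \max\{u,u/\sqrt d\}\big\}.$$

**Lemma 1.** *Let $\mathcal A$ be a fixed nested family of subsets of $N\setminus H$ with smallest member $A^0$. Let $d>0$ satisfy $V(A)-V(A^0)\leqslant d$ for all $A\in\mathcal A$. Then for all $u>0$,*
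$$\Pr\Big[\max_{A\in\mathcal A}|Z(A)-Z(A^0)|\geqslant u\Big]\leqslant Ce^{-c\Lambda(u,d)}.$$

*Proof.* First consider one pair $A\subseteq A'$ with $V(A')-V(A)\leqslant d$. Let $D=A'\setminus A$ and $R=N\setminus A'$. Then $V(A')-V(A)=\sum_j(2A_jD_j+D_j^2)/n_j$, and
$$Z(A')-Z(A)=\big(2\,\mathbf 1_D^\top K\boldsymbol\eta_R-2\,\mathbf 1_A^\top K\boldsymbol\eta_D\big)-\big(2\boldsymbol\eta_D^\top K\boldsymbol\eta_R+\boldsymbol\eta_D^\top K\boldsymbol\eta_D\big).$$
The first bracket is linear in $\boldsymbol\eta$. Its squared coefficients sum to
$$4\sum_j\frac{D_j^2\,|R\cap B_j|+A_j^2D_j}{n_j^2}\leqslant4\sum_j\frac{D_j^2+A_jD_j}{n_j}\leqslant4d.$$
The second bracket is $\boldsymbol\eta^\top K'\boldsymbol\eta$, where $K'$ is symmetric and is obtained from $K$ by setting some entries to zero. Every nonzero entry has its row or its column in $D$, so
$$\|K'\|_F^2\leqslant2\sum_jD_j/n_j\leqslant2d. \tag{4}$$
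The entries of $K'$ are nonnegative and its row sums are at most 1. Hence $\|K'\|_{\rm op}\leqslant\min\{1,\sqrt{2d}\}$. The two inequalities of Section 2 now give
$$\Pr\big[|Z(A')-Z(A)|\geqslant u\big]\leqslant4e^{-c\Lambda(u,d)}. \tag{5}$$

We pass to the maximum by chaining. Let $L=\Lambda(u,d)$ and $k=\lceil L\rceil$. We may assume that $L$ exceeds a large constant, since otherwise the claim holds by the choice of $C$. For $h\geqslant0$, split $[V(A^0),V(A^0)+d]$ into $k4^h$ cells of equal length, each level refining the previous one. Let $\pi_h(A)$ be the smallest member of $\mathcal A$ whose $V$-value lies in the same level-$h$ cell as $V(A)$. Since $\pi_h(A)=A$ for large $h$,
$$Z(A)-Z(A^0)=\big(Z(\pi_0(A))-Z(A^0)\big)+\sum_{h\geqslant1}\big(Z(\pi_h(A))-Z(\pi_{h-1}(A))\big).$$

As $A$ varies, the first term involves at most $k$ pairs of sets, and $\Lambda(u/2,d)\geqslant L/4$. The $h$-th summand involves at most $k4^h$ nested pairs, each with $V$-increment at most $d_h=4^{1-h}d/L$. Let $u_h=uh2^{-h}/4$, so that $\sum_{h\geqslant 1} u_h=u/2$. Then
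$$u_h/\sqrt{d_h}=\tfrac h8\sqrt{Lu^2/d}\geqslant hL/8\geqslant1,$$
and therefore $\Lambda(u_h,d_h)\geqslant hL/8$. By (5) and a union bound, the probability in the lemma is at most
$$4ke^{-cL/4}+\sum_{h\geqslant1}4k\,4^he^{-chL/8}.$$
For large $L$ this has the required form. □

**Lemma 2.** *For every fixed nested family $\mathcal A$ of subsets of $N\setminus H$ and every $u>0$,*
$$\Pr\big[\exists A\in\mathcal A:\ Z(A)\leqslant-u-q(A)/2\big]\leqslant C\exp\Big(-\frac{cu^2}{u+w}\Big).$$

*Proof.* We may assume $u^2\geqslant u+w$. For an integer $r\geqslant0$, consider the members with $2^ru\leqslant u+q(A)/2<2^{r+1}u$. By (3), they satisfy $V(A)\leqslant d_r:=2^{r+3}u+2w$. Since $2^ru\leqslant d_r$,
$$\Lambda(2^ru,d_r)=\frac{4^ru^2}{d_r}\geqslant\frac{2^ru^2}{8(u+w)}.$$
Apply Lemma 1 to these members together with $\emptyset$, for which $Z=V=0$, and sum over $r$. □

We next bound the drift from below. For $x\geqslant G$, let
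$$W(x)=M_H(x)-M_H(G)+q(A(x))\geqslant0 .$$
Its expectation is
$$m(x):=\sum_{i\in H}|a_i(x)|+\boldsymbol a(x)^\top K\boldsymbol a(x).$$
We use the same formula to define $m(x)$ for $x<G$.

**Lemma 3.** *For $x>G$, we have $\Pr[W(x)\leqslant m(x)/2]\leqslant e^{-m(x)/16}$.*

*Proof.* If $Y$ is a sum of independent Bernoulli variables, then $\mathbb Ee^{-Y}\leqslant e^{-(1-1/e)\mathbb EY}$. The contribution of the heads to $W(x)/2$ is such a sum, because it counts the heads with $G<X_i<x$.

Label the members of a tier $B_j$ by the residues modulo $n_j$. For each residue $r$, the pairs of distinct members whose labels sum to $r$ form a matching. Let $Y_r$ count the pairs of this matching that lie in $A(x)$. Each $Y_r$ is a sum of independent Bernoulli variables, and the tier contributes $\sum_rY_r/n_j$ to $W(x)/2$. By Hölder's inequality,
$$\mathbb Ee^{-\sum_rY_r/n_j}\leqslant\prod_r\big(\mathbb Ee^{-Y_r}\big)^{1/n_j}\leqslant e^{-(1-1/e)\sum_r\mathbb EY_r/n_j}.$$
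The heads and the different tiers are independent, so $\mathbb Ee^{-W(x)/2}\leqslant e^{-(1-1/e)m(x)/2}$. Markov's inequality completes the proof, since $(1-1/e)/2-1/4>1/16$. □

These lemmas combine into a statement that does not use consistency.

**Lemma 4.** *The following hold for every instance.*

*(a) For all $u>0$, $\Pr[\Psi(G)\geqslant\min_y\Psi(y)+u]\leqslant C\exp(-cu^2/(u+w))$.*

*(b) Let $x\neq G$ and $m=m(x)$. With probability at least $1-C\exp(-cm^2/(m+w))$, every $y$ with $G<x\leqslant y$ or $y\leqslant x<G$ satisfies $\Psi(y)>\Psi(G)+m/8$.*

*Proof.* Define
$$\Gamma=2|M_H(G)|+\max_{y\geqslant G}\big(-Z(A(y))-q(A(y))/2\big).$$
The margin $M_H(G)$ is a sum of $w$ independent uniform signs. Conditioning on the variables $X_i^+$ fixes the family of sets $A(y)$ and leaves $\boldsymbol\eta$ uniform. Hence Hoeffding's inequality and Lemma 2 give
$$\Pr[\Gamma\geqslant u]\leqslant C\exp\big(-cu^2/(u+w)\big).$$
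For $y\geqslant x\geqslant G$, we have $|M_H(y)|\geqslant M_H(y)\geqslant M_H(x)$ and $q(A(y))\geqslant q(A(x))$. Thus (2) implies
$$\Psi(y)-\Psi(G)\geqslant W(x)/2-\Gamma .$$
Taking $x=G$, and repeating the argument after reflection, proves (a). For (b), we may assume that $x>G$ and $m>0$. The conclusion holds whenever $W(x)>m/2$ and $\Gamma<m/8$, so it follows from Lemma 3 and the tail bound on $\Gamma$. □

*Proof of Theorem 1.* Write $\theta_i=|a_i(x)|$. Along each chain, $\theta_i$ is nonincreasing. Fix a chain with head $i$. Its first two blocks contribute at most $5\theta_i^2\leqslant5\theta_i$ to $S(x)$.

Now let $r\geqslant2$, and suppose that the chain has an $(r+1)$-st block. Then its $r$-th block has exactly $r^2$ members; let $b$ be their smallest $\theta$-value. Block $r$ contributes at least $(r^2-1)b^2$ to $m(x)$. Block $r+1$ contributes at most $(r+1)^2b^2\leqslant3(r^2-1)b^2$ to $S(x)$. Summing over blocks and chains, we obtain
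$$S(x)\leqslant5\,m(x). \tag{6}$$
On the event of Lemma 4(b), a minimizer of $\Psi$ does not err at $x$. The function $m^2/(m+w)$ is increasing in $m$, so (6) gives the first claim. The second follows from $S^2/(S+1)\geqslant S-1$. □

### 3.2 Unreliable Rankings

Rankings derived from metadata may be wrong. A scoring rule with weights $\boldsymbol v\geqslant0$ misjudges the threshold $x$ with probability at most $\exp(-\langle\boldsymbol v,\boldsymbol a(x)\rangle^2/(2\|\boldsymbol v\|^2))$ [10]. Up to constants, the bracketing rule attains the best of these bounds over all nonincreasing weights. This includes the equal weights of the ordinary median.

**Theorem 2.** *Let $\succ$ be a ranking. For every instance, consistent or not, every $x\ne G$, and every nonzero $\boldsymbol v$ with $v_1\geqslant\dots\geqslant v_n\geqslant0$,*
$$\Pr[f_{\rm br}\text{ errs at }x]\leqslant C\exp\big(-c\,\langle\boldsymbol v,\boldsymbol a(x)\rangle^2/\|\boldsymbol v\|^2\big).$$

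*Proof.* Let $\bar v_j$ be the largest weight in $B_j$. Each tier is at most four times as large as the preceding block, all of whose weights are at least $\bar v_j$. Hence $v_1^2+\sum_jn_j\bar v_j^2\leqslant5\|\boldsymbol v\|^2$.

Let $\alpha_j=\sum_{i\in B_j}|a_i(x)|$ and $U=\sum_j\alpha_j^2/n_j$. Since $a_i^2\leqslant|a_i|$,
$$m(x)\geqslant U-\sum_j\alpha_j/n_j\geqslant U-\sqrt{\kappa U}\geqslant(U-2)/2 .$$
Cauchy–Schwarz now gives
$$\langle\boldsymbol v,\boldsymbol a(x)\rangle^2\leqslant\Big(v_1+\sum_j\bar v_j\alpha_j\Big)^2\leqslant5\|\boldsymbol v\|^2(1+U)\leqslant5\|\boldsymbol v\|^2\big(2m(x)+3\big).$$
The claim follows from Lemma 4(b) with $w=1$. □

**Corollary 1.** *Let $\succ$ be a ranking, let $0<\sigma_1\leqslant\dots\leqslant\sigma_n$, and let $\gamma>0$. Suppose that $|a_i(G\pm r)|\geqslant\gamma\min\{1,r/\sigma_i\}$ for all $i$ and all $r>0$. Then for every $k\in N$,*
$$\Pr\bigg[|f_{\rm br}(\boldsymbol X)-G|\geqslant\sqrt{\frac{k}{\sum_{i\geqslant k}\sigma_i^{-2}}}\bigg]\leqslant Ce^{-c\gamma^2k}.$$

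*Proof.* Let $r$ be the displayed radius and $v_i=\min\{1,r/\sigma_i\}$. If $\sigma_k\leqslant r$, then $v_1=\dots=v_k=1$. Otherwise $\sum_{i\geqslant k}v_i^2=k$. In both cases $\|\boldsymbol v\|^2\geqslant k$. Since $|\langle\boldsymbol v,\boldsymbol a(G\pm r)\rangle|\geqslant\gamma\|\boldsymbol v\|^2$, Theorem 2 applied at $G\pm r$ gives the claim. □

The hypothesis holds with $\gamma=1/2$ for any combination of Gaussian, Laplace, and Cauchy experts with scales $\sigma_i$. At a fixed confidence level, the bound is the known-variance rate for the same jury without a constant number of its best experts.

We can also combine several candidate rankings, such as one by recency and one by sample size.

**Corollary 2.** *Given $k$ total orders with objectives $\Psi_1,\dots,\Psi_k$, return a point minimizing $\max_r(\Psi_r(y)-\min\Psi_r)$. If the instance is consistent at $x$ with at least one of the orders, this rule errs at $x$ with probability at most $Cke^{-cS(x)}$.*

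*Proof.* Two statements hold outside an event of the stated probability. By Lemma 4(a), the new objective is below $S(x)/40$ at $G$. By Lemma 4(b) and (6), applied to the consistent order, it is above $S(x)/40$ at every point that errs at $x$. □

## 4 Matching the Oracle Asymptotically

In large juries whose relative accuracies are stable near the truth, the constants of Theorem 1 disappear.

**Theorem 3.** *Consider a sequence of instances with $n\to\infty$, and let $\succ$ be a ranking. Suppose that there are unit vectors $\boldsymbol v=\boldsymbol v^{(n)}$ with $v_1\geqslant\dots\geqslant v_n\geqslant0$ and $v_1\to0$. Suppose also that for each fixed $t\neq0$ there are thresholds $x_t=x_t^{(n)}$ with $\|\boldsymbol a(x_t)-t\boldsymbol v\|\to0$. Then for every $t\ne0$, the error probabilities at $x_t$ of $f_{\rm br}$ and of the oracle both converge to $\Phi(-|t|)$.*

*Proof.* The hypotheses give $\max_i|a_i(x_t)|\to0$ and $S(x_t)\to t^2$. The oracle's weights are therefore $(2+o(1))|a_i(x_t)|$, uniformly in $i$. By the Lindeberg central limit theorem, its weighted margin in favor of the truth converges to a normal law with mean $2t^2$ and variance $4t^2$. This proves the claim for the oracle.

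For $f_{\rm br}$, let $\zeta=\langle\boldsymbol v,\boldsymbol\eta\rangle$, which converges to a standard normal law. We show that $\Psi$ is close to a parabola with its minimum at $t=-\zeta$.

*Tiers approximate $\boldsymbol v$.* Let $\Pi$ be the orthogonal projection that averages a vector within each tier and sets the head coordinate to zero. Pad $\boldsymbol v$ with zeros. Let $b_r$ be the last entry of its $r$-th block, of size $r^2$, and let $\delta_r=b_{r-1}^2-b_r^2$ for $r\geqslant2$. Then $\sum_r\delta_r=v_1^2$, and
$$1\geqslant\sum_{r\geqslant1}r^2b_r^2=\sum_{r\geqslant2}\delta_r\sum_{l<r}l^2\geqslant\frac18\sum_{r\geqslant2}r^3\delta_r .$$
The entries of block $r$ lie in $[b_r,b_{r-1}]$, and $(b_{r-1}-b_r)^2\leqslant\delta_r$. By Hölder's inequality,
$$\|\boldsymbol v-\Pi\boldsymbol v\|^2\leqslant v_1^2+\sum_{r\geqslant2}r^2\delta_r\leqslant v_1^2+4v_1^{2/3}\to0 .$$

*A single threshold.* Fix $t>0$. For large $n$ we have $x_t>G$; write $A=A(x_t)$ and $\boldsymbol a=\boldsymbol a(x_t)$. Both $\mathbb E\|\Pi(\mathbf 1_A-\boldsymbol a)\|^2$ and $\mathbb E[V(A)-q(A)]$ are at most
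$$\sum_j\sum_{i\in B_j}a_i/n_j\leqslant\kappa\max_ia_i\to0 .$$
Hence $\|\Pi\mathbf 1_A-t\boldsymbol v\|\to0$ in probability. Since $V(A)=\|\Pi\mathbf 1_A\|^2$, both $V(A)$ and $q(A)$ tend to $t^2$ in probability.

Condition on $A$. By (4), the quadratic part of $Z(A)$ has variance at most $4(V(A)-q(A))$. Its linear part has coefficient $2(\Pi\mathbf 1_A)_i$ for $i\notin A$, and 0 for $i\in A$. This coefficient vector is within
$$2\|\Pi\mathbf 1_A-t\boldsymbol v\|+2t\Big(\sum_{i\in A}v_i^2\Big)^{1/2}$$
of $2t\boldsymbol v$, and $\mathbb E\sum_{i\in A}v_i^2\leqslant\max_ia_i\to0$. Thus $Z(A)-2t\zeta\to0$ in probability. Since $|M_H|=1$, equation (2) gives
$$\Psi(x_t)-\Psi(G)-\big((t+\zeta)^2-\zeta^2\big)\to0\quad\text{in probability.} \tag{7}$$
Reflection changes the signs of both $t$ and $\zeta$, so (7) also holds for $t<0$. It holds trivially for $x_0:=G$.

*All thresholds.* Now fix the $t$ in the statement. Let $T$ be a large multiple of $|t|$, and let $\epsilon$ be $|t|$ divided by a large integer. Consider the grid of labels $\tau\in\epsilon\mathbb Z\cap[-T,T]$. For large $n$, the points $x_\tau$ increase with $\tau$, because $\langle\boldsymbol a(x),\boldsymbol v\rangle$ is nondecreasing in $x$ and $\langle\boldsymbol a(x_\tau),\boldsymbol v\rangle\to\tau$.

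With probability tending to 1, both $V$ and $q$ increase by at most $3T\epsilon$ across each cell $[x_\tau,x_{\tau+\epsilon}]$ with $\tau\geqslant0$. Condition on the variables $X_i^+$, and apply Lemma 1 in each cell with $u=\epsilon^{1/4}$ and $d=3T\epsilon$. The total failure probability is at most $(T/\epsilon)Ce^{-c\Lambda(u,d)}$, which vanishes as $\epsilon\to0$. The cells to the left of $G$ are symmetric.

For $y\in[x_{-T},x_T]$, let $\tau(y)$ label the endpoint of its cell that is nearer to $G$. By (7) and the preceding paragraph, all such $y$ satisfy
$$\big|\Psi(y)-\Psi(G)-(\tau(y)+\zeta)^2+\zeta^2\big|\leqslant2\epsilon^{1/4},$$
outside an event whose probability vanishes as $n\to\infty$ and then $\epsilon\to0$.

By Theorem 2 and Hoeffding's inequality, we have $f_{\rm br}(\boldsymbol X)\in[x_{-T},x_T]$ and $|\zeta|\leqslant T$, except with probability $Ce^{-cT^2}+o(1)$. Comparing the minimizer with the grid point whose label is closest to $-\zeta$ then gives
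$$\big(\tau(f_{\rm br}(\boldsymbol X))+\zeta\big)^2\leqslant5\epsilon^{1/4}.$$
So, unless $|t+\zeta|\leqslant4\epsilon^{1/8}$, the rule errs at $x_t$ exactly when $-\zeta\operatorname{sgn}(t)>|t|$. Letting $n\to\infty$, $\epsilon\to0$, and $T\to\infty$, in this order, completes the proof. □

**Example 2.** Let $X_i=G+\sigma_i\xi_i$ with $0<\sigma_1\leqslant\dots\leqslant\sigma_n$. Suppose that the $\xi_i$ share a fixed continuous distribution function $F$ with $F(0)=1/2$ and $F'(0)>0$. Put $I=\sum_i\sigma_i^{-2}$, and assume $\sigma_1^2I\to\infty$. Theorem 3 applies with $v_i=1/(\sigma_i\sqrt I)$ and $x_t=G+t/(2F'(0)\sqrt I)$. Hence $\sqrt I\,(f_{\rm br}(\boldsymbol X)-G)$ converges to a centered normal law with variance $1/(4F'(0)^2)$. For Laplace noise this is the Cramér–Rao bound with known scales. For Gaussian noise it is $\pi/2$ times that bound.

## 5 Lower Bounds

### 5.1 Arbitrary Rules

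The oracle uses only the bits at one threshold, so a rule that knows the accuracies and sees the real values might hope to do better. In the worst case, it gains at most a constant factor in the exponent.

**Theorem 4.** *Fix a partial order and a possibly randomized rule $f$.*

*(a) Let $\boldsymbol\theta\in[0,1/2]^n$ satisfy $\theta_i\geqslant\theta_l$ whenever $i\succ l$, and allow $f$ to depend on $\boldsymbol\theta$. There is an instance, consistent at every threshold and with $|a_i(0)|=\theta_i$ for all $i$, on which $f$ errs at $0$ with probability at least $\frac14e^{-6S(0)}$.*

*(b) Suppose that the order has $\ell$ maximal elements, and let $5\leqslant s\leqslant n/4$. There is an instance, consistent at every threshold and with $S(0)\geqslant s$, on which $f$ errs at $0$ with probability at least $\frac18\exp(-Cs^2/(s+\ell))$.*

*Proof.* (a) In the first instance, $G=-1$. Judgment $X_i$ is uniform on $[-2,-1]$, $[-1,1]$, or $[1,2]$, with probabilities $1/2$, $\theta_i$, and $1/2-\theta_i$, respectively. At each threshold, the accuracy is a nondecreasing function of $\theta_i$, and $a_i(0)=\theta_i$. The second instance is the mirror image, with $G=1$.

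Let $\rho_i$ and $\rho_i'$ be the two densities of $X_i$. Since $(1-2\theta)(1+\theta)^2\leqslant1$ for $\theta\in[0,1/2]$,
$$\int\sqrt{\rho_i\rho_i'}=\theta_i+\sqrt{1-2\theta_i}\geqslant\theta_i+(1-2\theta_i)(1+\theta_i)=1-2\theta_i^2\geqslant e^{-3\theta_i^2}.$$
Every output errs at 0 in at least one of the two instances. Writing $\rho$ and $\rho'$ for the joint densities, the two error probabilities therefore sum to at least
$$\int\min\{\rho,\rho'\}\geqslant\frac12\Big(\int\sqrt{\rho\rho'}\Big)^2\geqslant\frac12e^{-6S(0)},$$
where the first inequality is Cauchy–Schwarz.

(b) If $s>\ell/192$, apply (a) with $\theta_i=\sqrt{s/n}$ for all $i$, and note that $s\leqslant193s^2/(s+\ell)$.

Otherwise, give each maximal expert $\theta_i=1/2$ independently with probability $8s/\ell$, and set all remaining $\theta_i$ to 0. Every such vector respects the order. The densities in (a) are affine in $\theta_i$. Averaging over $\boldsymbol\theta$ therefore produces the instances of (a) with $\theta_i=4s/\ell$ on the maximal experts and 0 elsewhere. For one of the two ground truths, the average error probability is thus at least $\frac14e^{-96s^2/\ell}$.

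The expected number of experts with $\theta_i=1/2$ is $8s$, and $S(0)<s$ only if there are fewer than $4s$ of them. By the Chernoff bound, this has probability at most
$$e^{-s}\leqslant\tfrac18e^{-s/2}\leqslant\tfrac18e^{-96s^2/\ell}.$$
Hence some $\boldsymbol\theta$ with $S(0)\geqslant s$ has error probability at least $\frac18e^{-96s^2/\ell}$. Finally, $s^2/\ell\leqslant2s^2/(s+\ell)$. □

When $\ell=w$, Theorems 1 and 4 match up to constants. For $w$ separate rankings of any lengths, the value of $S$ needed for a fixed small error probability is therefore of order $\sqrt w$.

### 5.2 Threshold Rules

Call $f$ a *threshold rule* if, for every $x$, the bits $\mathbb 1[X_i>x]$ determine whether $f(\boldsymbol X)>x$. This class contains all weighted medians, and all rules obtained from a nonconstant monotone binary rule as suggested in [7].

It also contains every deterministic rule that is strategyproof for all single-peaked preferences (cf. [15]). To see this, regard $(-\infty,x]$ and $(x,\infty)$ as the two sides of $x$. Suppose that changing one report within a side moves the output across $x$. One of the two reports, say $z$, yields an output $y$ on the opposite side from $z$. The other yields an output $y'$ on the same side. Then $y$ does not lie between $z$ and $y'$. So some single-peaked preference with peak $z$ ranks $y'$ above $y$, and that expert gains by misreporting.

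**Theorem 5.** *Let $\succ$ be a ranking, and let $n$ be sufficiently large. For every threshold rule there is an instance $X_i\sim\mathcal N(G,\sigma_i^2)$, with $|G|=1$, $1\leqslant\sigma_1\leqslant\dots\leqslant\sigma_n$, and $S(0)\geqslant c\sqrt{\log n}$, on which the rule errs at $0$ with probability greater than $1/3$.*

*Proof.* Let $r$ be the largest integer with $15r^2\leqslant\log_4n$. For $1\leqslant k\leqslant15r^2$, let $\boldsymbol u_k$ equal $2^{-k}$ on the first $4^k$ coordinates and 0 elsewhere. Then $\langle\boldsymbol u_k,\boldsymbol u_l\rangle=2^{-|k-l|}$.

Split the indices $k$ into $r$ groups of size $15r$. Independently for each $b$, draw $k_b$ uniformly from group $b$, and set $\boldsymbol\theta=\frac12\sum_b\boldsymbol u_{k_b}$. This vector is nonincreasing, and it satisfies $\theta_1\leqslant1/2$ and $\|\boldsymbol\theta\|^2\geqslant r/4$.

Let $\boldsymbol\theta'$ be an independent copy, with indices $k'_b$. Given $\boldsymbol\theta'$, the inner product $\langle\boldsymbol\theta,\boldsymbol\theta'\rangle$ is the sum of the independent variables
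$$Y_b=\tfrac14\sum_{b'}2^{-|k_b-k'_{b'}|}\in[0,3/4].$$
Their conditional means sum to at most $3r/(4\cdot15r)=1/20$. Since $e^z\leqslant1+2z$ on $[0,1]$, we get $\mathbb Ee^{\langle\boldsymbol\theta,\boldsymbol\theta'\rangle}\leqslant e^{1/10}$.

Let $P_\pm$ be the law of $n$ independent signs with means $\pm\theta_i$, averaged over $\boldsymbol\theta$. Its $\chi^2$-divergence from the uniform law is
$$\mathbb E\prod_i(1+\theta_i\theta_i')-1\leqslant e^{1/10}-1<1/9 .$$
Total variation is at most half the square root of the $\chi^2$-divergence, so $P_+$ and $P_-$ are at total variation distance less than $1/3$. Consequently, every function of the signs misidentifies the sign of the means with probability greater than $1/3$, for some choice of that sign and some $\boldsymbol\theta$ in the support. By continuity, this remains true after the zero entries of $\boldsymbol\theta$ are raised to a sufficiently small common positive value.

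Define $\sigma_i$ by $2\Phi(1/\sigma_i)-1=\theta_i$. These scales are nondecreasing, and they exceed 1 because $\theta_i\leqslant1/2$. When $G=\mp1$, the signs $\operatorname{sgn}(0-X_i)$ have means $\pm\theta_i$. A threshold rule chooses its side of 0 as a function of these signs, which proves the claim. □

On the same instances, $f_{\rm br}$ errs at 0 with probability at most $Ce^{-c\sqrt{\log n}}$. Moreover, $\theta_i\leqslant1/\sigma_i$ gives $I\geqslant S(0)$. By Example 2, $f_{\rm br}$ misses the truth by $O((\log n)^{-1/4})$ in probability, whereas the threshold rule misses by at least 1 with probability greater than $1/3$. The proof uses only the bits at one threshold, so it also shows that no rule for ranked binary judgments satisfies the bound $Ce^{-cS}$ of Theorem 1.

## 6 Discussion

Our results give a reason to elicit estimates rather than votes, even when the final decision is binary. With continuous, median-unbiased estimates, a ranking suffices to obtain the oracle's exponent up to a constant, for accuracies bounded away from 1. With votes it does not. The gain costs strategyproofness, and Theorem 5 shows that this is unavoidable for deterministic rules.

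Small violations of the median assumption can be tolerated. Suppose that $F_i(G)=(1+\beta_i)/2$ with $|\beta_i|<1$. Rescale the mass on each side of $G$ to obtain a median-unbiased instance. The original law has density $\prod_i(1+\beta_i\eta_i)$ with respect to the rescaled one. By Cauchy–Schwarz, an error probability of $\delta$ in the rescaled instance implies one of at most $e^{\|\boldsymbol\beta\|^2/2}\sqrt\delta$ in the original.

Three questions remain. We have not optimized the constants in Theorem 1, and the best possible $c$ is unknown. Our upper and lower bounds do not match for orders whose width far exceeds their number of maximal elements. Finally, the proofs rely on independence, and it would be valuable to know how much correlation the bracketing rule can tolerate.
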